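# Sequential Importance Sampling of Contingency Tables With Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

We ask whether the rows and columns of a contingency table can be sampled in an order that makes sequential importance sampling efficient for every choice of margins, and we show that they can. At each step our sampler turns to the rows or the columns, whichever are more numerous, and fills the one with the smallest remaining sum. The proposal is a conditional geometric distribution whose mean solves a concave program. For $m\times n$ nonnegative integer tables with arbitrary margins and no other restrictions on the cells, the importance weights satisfy $1+cv^2\le (m+n)^A$. Here $A$ is an absolute constant, which we do not compute. The required number of samples is thus polynomial in the dimensions and independent of the size of the margins. Violating either half of the ordering rule can make the variance exponential, whatever conditional geometric proposal is used.

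KEY WORDS: Bethe approximation; Conditional geometric distribution; Conditional volume test; Contingency table; Counting problem; Sequential importance sampling.

## 1. INTRODUCTION

### 1.1 Hair and Eye Color Data

Table 1, from Snee (1974), classifies 592 people by eye and hair color. Independence is plainly rejected. To judge how far the data are from independence, Diaconis and Efron (1985) compared their chi-square statistic with that of a table drawn uniformly from all tables with the same margins. There are about $1.2\times10^{15}$ such tables.

*Table 1. Eye Color by Hair Color*

| | Black | Brunette | Red | Blond | Total |
|---|---|---|---|---|---|
| Brown | 68 | 119 | 26 | 7 | 220 |
| Blue | 20 | 84 | 17 | 94 | 215 |
| Hazel | 15 | 54 | 14 | 10 | 93 |
| Green | 5 | 29 | 14 | 16 | 64 |
| Total | 108 | 286 | 71 | 127 | 592 |

Chen, Diaconis, Holmes, and Liu (2005), henceforth CDHL, estimated both this count and the $p$ value by sequential importance sampling (SIS), drawing each cell uniformly from its feasible range. They remarked that their conditional Poisson proposal for zero–one tables could have an analog for contingency tables, but they did not pursue it. They also reported empirical rules about order. For contingency tables they favored decreasing column sums. For zero–one tables they favored sampling rows when the rows outnumber the columns.

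These remarks suggest a question. Call a row or column a *line*. Is there an order of the lines in which the direct analog of conditional Poisson sampling works for *all* margins?

### 1.2 Problem Formulation

We want a line-by-line sampler whose weights have a polynomially bounded coefficient of variation, with no assumption of sparsity, density, or balance.

Little is known in this direction. Blanchet (2009) proved that a CDHL sampler is efficient for sparse zero–one tables. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) found margins on which the CDHL samplers need exponentially many trials, including the column-by-column sampler for contingency tables. They also suggested filling the largest remaining line first, and gave numerical evidence that this fails for zero–one tables. Chen, Dinwoodie, and Sullivant (2006), Harrison and Miller (2013), Eisinger and Chen (2017), and Jerdee, Kirkley, and Newman (2022) extended or improved the proposals, without a variance bound for general margins.

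Other methods have gone further. Polynomial-time approximate counting was achieved for large margins by Dyer, Kannan, and Mount (1997), and for a fixed number of rows by Cryan and Dyer (2003). Barvinok, Luria, Samorodnitsky, and Yong (2010) treated smooth margins in quasi-polynomial time. Recently OpenAI (2026a,b) gave polynomial-time sampling and approximate counting for all margins; the counting algorithm anneals an auxiliary Markov chain. See also Chen and Liu (2026). These results settle the complexity of the problem, but they do not say whether SIS can solve it.

We show that it can. To our knowledge this is the first polynomial variance bound for an SIS procedure on contingency tables that holds for all margins. The procedure uses independent trials, with no resampling, backtracking, or burn-in.

Section 2 fixes notation. Section 3 gives the sampler and the main theorem. Section 4 shows that both parts of the ordering rule matter, and Section 5 discusses limitations. The longer proofs are in the Appendixes.

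## 2. SEQUENTIAL IMPORTANCE SAMPLING

Let $\Sigma_{\mathbf{rc}}$ be the set of $m\times n$ nonnegative integer tables with positive row sums $\mathbf r$ and positive column sums $\mathbf c$, both of total $M$. A trial returns $\mathbf T\in\Sigma_{\mathbf{rc}}$ with probability $q(\mathbf T)>0$ and gives it weight $1/q(\mathbf T)$. A trial may also fail, and then its weight is 0. The mean weight is $|\Sigma_{\mathbf{rc}}|$, and the squared coefficient of variation satisfies

$$1+cv^2=\frac{\mathcal S(\mathbf r,\mathbf c)}{|\Sigma_{\mathbf{rc}}|^2},\qquad \mathcal S(\mathbf r,\mathbf c)=\sum_{\mathbf T\in\Sigma_{\mathbf{rc}}}\frac1{q(\mathbf T)}.$$

By Chebyshev's inequality, $O((1+cv^2)/(\varepsilon^2\delta))$ trials estimate $|\Sigma_{\mathbf{rc}}|$ to relative error $\varepsilon$ with probability $1-\delta$. The same number estimate any given $p$ value to absolute error $\varepsilon$.

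Throughout, $C$ denotes an absolute constant that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

## 3. SAMPLING CONTINGENCY TABLES: THEORY AND IMPLEMENTATION

### 3.1 The Conditional Geometric Distribution

Let $G_z(t)=(1-p)p^t$, with $p=p(z)=z/(1+z)$, be the geometric distribution with mean $z$. Its variance is $D(z)=z(1+z)$, and its entropy is $g(z)=(1+z)\log(1+z)-z\log z$.

Conditioning independent geometric variables on their sum $c$ gives the *conditional geometric* (CG) distribution

$$\nu(\mathbf t)=\frac{\prod_i x_i^{t_i}}{h_c(\mathbf x)},\qquad \sum_i t_i=c,$$

where $h_c$ is the complete homogeneous symmetric polynomial. It is familiar from closed queueing networks (Gordon and Newell 1967).

Like the conditional Poisson distribution (Chen, Dempster, and Liu 1994), it can be indexed by its mean. For each $\mathbf z\ge0$ with integer sum $c$, there is exactly one CG distribution $\nu_{\mathbf z}$ with mean $\mathbf z$, where zero means correspond to zero weights. Its entropy is the continuous concave function

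$$H(\mathbf z)=\inf_{\mathbf x>0}\log\frac{h_c(\mathbf x)}{\prod_ix_i^{z_i}} .$$

Put $\Psi(\mathbf z)=H(\mathbf z)-\sum_i g(z_i)$.

### 3.2 The Sampler

For a nonnegative real matrix $\mathbf Z$ with margins $\mathbf r,\mathbf c$, define

$$\Phi(\mathbf Z)=\sum_iH(z_{i\cdot})+\sum_jH(z_{\cdot j})-\sum_{i,j}g(z_{ij}),\qquad F(\mathbf r,\mathbf c)=\max_{\mathbf Z}\Phi(\mathbf Z).$$

This is a Bethe entropy (compare Vontobel 2013) in which only the cell means are matched. Lemma B.1 shows that $\Phi$ is strictly concave and that its maximizer is positive. Lines with sum zero do not affect $F$.

*Algorithm.* Repeat the following steps, breaking ties by any fixed rule.

1. Delete the lines whose remaining sum is zero. If only one row or one column is left, fill it and stop. If a $2\times2$ table is left, draw it uniformly and stop.
2. Transpose if necessary, so that the number $k$ of columns is at least the number of rows. Label the columns so that column $k$ has the smallest remaining sum.
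3. Find the maximizer $\mathbf Z$ of $\Phi$ for the remaining margins. Draw column $k$, say $\mathbf t$, from the CG distribution with mean $z_{\cdot k}$.
4. If some $t_i$ exceeds the remaining sum of row $i$, the trial fails. Otherwise subtract $\mathbf t$ from the row sums and remove the column.

### 3.3 Justification of the Sampler

**Theorem 1.** There is an absolute constant $A$ such that, for all $m,n$ and all positive integer margins $\mathbf r,\mathbf c$ with equal totals, the algorithm satisfies
$$1+cv^2\le(m+n)^A .$$

The order is chosen for the following reason. Each cell of the smallest column carries at most a fraction $1/k$ of the variance of its row, so treating it as geometric should cost about $1/k^2$. The column has at most $k$ cells, and $\sum 1/k$ grows only logarithmically. The next theorem, proved in Appendix B, makes this precise. It is a Lyapunov inequality of the kind used by Blanchet (2009).

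**Theorem 2.** Consider positive margins with $m$ rows and $k$ columns, where $2\le m\le k$ and $k\ge3$. Let $c_k$ be a smallest column sum, let $\mathbf c'=(c_1,\dots,c_{k-1})$, and let $\nu$ be the proposal of Step 3. Then
$$\sum_{\mathbf t\le\mathbf r,\ \sum t_i=c_k}\frac{e^{2F(\mathbf r-\mathbf t,\mathbf c')}}{\nu(\mathbf t)}\le\Big(1+\frac Ck\Big)e^{2F(\mathbf r,\mathbf c)} .$$

We also need a lower bound on the count. The general estimates of Barvinok (2009) and Brändén, Leake, and Pak (2023) can lose a factor exponential in $m+n$, which is too much here. Appendix C proves the following substitute.

**Theorem 3.** For all positive margins, $|\Sigma_{\mathbf{rc}}|\ge Me^{F(\mathbf r,\mathbf c)}/(mn)$.

*Proof of Theorem 1.* We first check that $|\Sigma_{\mathbf{rc}}|\le CMe^F$ in the terminal cases of Step 1. By Lemma A.1(a), a line with positive entries and sum $c$ has $\Psi\ge-\log(Cc)$. For a single row, $F=\Psi(\mathbf c)$, and the claim follows. A single column is the same.

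For a $2\times2$ table with $r_1\ge r_2$ and $c_1\ge c_2$, there are $1+\min(r_2,c_2)$ tables. The midpoint of the feasible segment has $z_{ij}\ge\min(r_i,c_j)/2$. Now $\Phi$ is $\sum g(z_{ij})$ plus the sum of $\Psi$ over all lines, and $g(z)\ge\log(1+z)$. Hence
$$e^F\ge \frac{M\,r_2c_2\min(r_2,c_2)}{C\,r_1r_2c_1c_2}\ge\frac{\min(r_2,c_2)}{CM}.$$
Terminal tables are drawn uniformly, so in these cases $\mathcal S\le CM^2e^{2F}$.

In every other case $\mathcal S(\mathbf r,\mathbf c)=\sum_{\mathbf t}\mathcal S(\mathbf r-\mathbf t,\mathbf c')/\nu(\mathbf t)$. During a trial the total $M$ decreases, and each value of $k$ occurs at most twice. Theorem 2 and induction therefore give
$$\mathcal S(\mathbf r,\mathbf c)\le CM^2e^{2F}\prod_{k=3}^{\max(m,n)}\Big(1+\frac Ck\Big)^2 .$$
Dividing by $|\Sigma_{\mathbf{rc}}|^2$ and applying Theorem 3 completes the proof. ∎

### 3.4 Implementation

**Corollary 1.** For all margins, the algorithm can be implemented so as to estimate $|\Sigma_{\mathbf{rc}}|$ to relative error $\varepsilon$, with probability $1-\delta$, in time polynomial in $m$, $n$, $\log M$, $1/\varepsilon$, and $1/\delta$.

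*Proof.* The recursion $h_c(x_1,\dots,x_i)=\sum_{j\le i}x_jh_{c-1}(x_1,\dots,x_j)$ is multiplication by a nonnegative matrix. Repeated squaring in floating-point arithmetic therefore gives $h_c$ to any relative accuracy in polynomial time. A CG vector can be drawn one coordinate at a time by bisection, using $P(X_1\ge l)=x_1^lh_{c-l}/h_c$.

Evaluating $H$ is a convex program in $\log\mathbf x$, and Lemma A.1(a) confines its solution to an explicit box. Maximizing $\Phi$ is a concave program, and we may keep it away from the boundary by shrinking its domain slightly toward $(r_ic_j/M)$. The ellipsoid method solves both programs to accuracy $\varepsilon'$ in time polynomial in $m$, $n$, $\log M$, and $\log(1/\varepsilon')$ (Grötschel, Lovász, and Schrijver 1988).

By Lemma B.1(a), an $\varepsilon'$-maximizer $\mathbf Y$ satisfies $\mathrm{KL}(\nu_{y_{\cdot k}}\|\nu)\le C\varepsilon'$. An $\varepsilon'$-minimizer in the definition of $H(y_{\cdot k})$ gives a CG distribution $\tilde\nu$ with $\mathrm{KL}(\nu_{y_{\cdot k}}\|\tilde\nu)\le\varepsilon'$. So $\tilde\nu$ is within $C\sqrt{\varepsilon'}$ of $\nu$ in total variation. By Markov's inequality, $\tilde\nu(\mathbf t)/\nu(\mathbf t)=1+O(\varepsilon'^{1/4})$ except with probability $O(\varepsilon'^{1/4})$.

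By Theorem 1, only polynomially many lines are drawn in all. Taking $\varepsilon'$ polynomially small, we can couple the exact and approximate runs so that, with probability $1-\delta/2$, they produce the same tables and weights that agree to within a factor $1\pm\varepsilon/3$. ∎

## 4. THE ORDER OF THE LINES

Take $m\ge3$ rows, each of sum 2, and a first column of sum $m$. Complete the margins in one of two ways.

- Add one more column of sum $m$. The first column is then a smallest column, but the rows are more numerous.
- Add $m$ columns of sum 1. The columns are then more numerous, but the first column is the largest.

**Proposition 1.** In either case, every sampler that begins by drawing the first column from a CG distribution has $1+cv^2\ge(4/3)^m/(4m)$.

*Proof.* Let $\pi$ be the distribution of the first column of a uniform table, and let $\nu$ be the proposal. By the Cauchy–Schwarz and Jensen inequalities,
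$$1+cv^2\ge\sum_{\mathbf t}\pi(\mathbf t)^2/\nu(\mathbf t)\ge e^{\mathrm{KL}(\pi\|\nu)}.$$
Under $\pi$, each entry has mean 1 and takes at most three values. Hence
$$\mathrm{KL}(\pi\|\nu)\ge\log\frac{h_m(\mathbf x)}{\prod_i x_i}-m\log3 .$$
By the arithmetic–geometric mean inequality, $h_m(\mathbf x)/\prod_i x_i\ge\binom{2m-1}{m}\ge4^m/(4m)$. ∎

## 5. DISCUSSION

CDHL's advice to sample the more numerous lines carries over to contingency tables, where we apply it afresh at every step. For CG proposals, their preference for starting with the largest sums has to be reversed. With these two rules and the right means, no margins are hard.

The result has limits. Our proof gives a large value of $A$, and we have run no numerical experiments. Each step solves a concave program, so it is much more expensive than a step of the CDHL sampler. The theorem does not cover zero–one tables, structural zeros, or multiway tables. We do not know the best exponent, or whether a richer proposal for each line can keep $cv^2$ bounded.

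## APPENDIX A: ESTIMATES FOR ONE LINE

Write
$$B(y,z)=\mathrm{KL}(G_y\|G_z)=\log\frac{1+z}{1+y}+y\log\frac{p(y)}{p(z)}=\int_0^1\frac{(1-s)(y-z)^2}{D(z+s(y-z))}\,ds,\tag{A.1}$$
with $B(0,0)=0$ and $B(y,0)=\infty$ for $y>0$. It follows that
$$\log\frac{1+z}{1+y}\le B(y,z)+1,\qquad\text{and}\qquad B(y,z)\ge\frac{(y-z)^2}{2D(z)}\ \text{ when } y\le z.\tag{A.2}$$

We use three standard facts.

**(S1)** The coordinates of a CG vector $\mathbf X$ are negatively associated (Joag-Dev and Proschan 1983). In particular, distinct coordinates have nonpositive covariance. Also $E\prod\phi_i(X_i)\le\prod E\phi_i(X_i)$ whenever the $\phi_i\ge0$ are all nondecreasing or all nonincreasing. For fixed weights, $EX_i$ is nondecreasing in the total (Efron 1965).

**(S2)** Suppose that two distributions on the integers have equal means, and that the first divided by the second is log-concave. Their difference then has sign pattern $-,+,-$, so the first gives each convex function a smaller or equal expectation. The marginals of a CG vector are log-concave, so this compares $X_i$ with the geometric distribution of the same mean.

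**(S3)** If $X\sim G_z$ and $\lambda(1+z)\le1/2$, then $\log Ee^{\lambda(X-z)}\le C\lambda^2D(z)$.

In the rest of this appendix, $\mathbf z>0$ has integer sum $c$, and $\mathbf X\sim\nu_{\mathbf z}$. Put $p_i=p(z_i)$, $D_i=D(z_i)$, and $V=V(\mathbf z)=\sum D_i=\sigma^2\ge1$. Define
$$b(t,z)=z^2+zt+t(t-1),\qquad |\mathbf a|_*^2=\Big(\sum a_i\Big)^2+\sum a_i^2 .$$

**Lemma A.1.**

(a) The weights can be scaled so that $x_i=p_ie^{-\epsilon_i}$ with $1/\sigma\le\epsilon_i\le C/\sigma$, and then
$$\nu_{\mathbf z}(\mathbf t)\le C\sigma\prod_iG_{z_i}(t_i)e^{-\epsilon_i(t_i-z_i)} .$$
Moreover, $-\log(C\sigma)\le\Psi(\mathbf z)\le-\log(1+\max_i z_i)$.

(b) For all real vectors $\mathbf a,\mathbf a'$,
$$\operatorname{cov}\Big(\sum_i\frac{a_iX_i}{D_i},\sum_i\frac{a_i'X_i}{D_i}\Big)=\sum_i\frac{a_ia_i'}{D_i}+O\Big(\frac{|\mathbf a|_*|\mathbf a'|_*}V\Big).$$

(c) There is an absolute $\eta_0>0$ with the following property. Fix a coordinate $k$ and put $\rho(t)=P(X_k=t)/G_{z_k}(t)$. If $b=b(t,z_k)\le\eta_0V$, then $|\rho(t)-1|\le Cb/V\le1/2$. In that case, for $j\ne k$,
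$$E(X_j\mid X_k=t)-z_j=\pi_j(t-z_k)+O(D_jb/\sigma^3),$$
where $\pi_j$ does not depend on $t$ and $|\pi_j|\le CD_j/V$.

*Proof.* Scale the weights so that $x_i<1$ and the numbers $\zeta_i=x_i/(1-x_i)$ sum to $c$. Let $S$ be a sum of independent $G_{\zeta_i}$ variables, with variance $\sigma_0^2\ge 1$. It is log-concave with integer mean $c$. By Jensen's inequality, $\log P(S=c)$ is at least minus the entropy of $S$, which is at least $-\log(C\sigma_0)$.

*A contour integral.* With $w=u-1$, define
$$\langle f\rangle=\frac1{2\pi \mathrm{i}\,P(S=c)}\oint\frac{f(u)\,du}{u^{c+1}\prod_i(1-\zeta_iw)}$$
over the curve $|w|=3(|u|-1)$. If $u=(1+s)e^{\mathrm{i}\tau}$ with $|\tau|\le\pi$, the curve is $2s^2=(1+s)\sin^2(\tau/2)$. Thus $0\le s\le1$, the function $s(\tau)$ is Lipschitz, and $s\asymp|\tau|$. The curve encloses 0 and none of the poles $1/x_i$.

For $\zeta>0$, put $y=\zeta s$, $a=\zeta s^2\le y$, and $v=y^2+a=D(\zeta)s^2$. On the curve,
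$$|1-\zeta w|^2=1-2y+9y^2+8a\ge8/9,\qquad |u|^{2\zeta}\ge e^{2y-a}.$$
If $y\ge2/9$, the product of these two quantities is at least $e^y\ge e^{\sqrt v/3}$. If $y<2/9$, it is at least
$$(1+2y-a)(1-2y+9y^2+8a)\ge1+5v\ge e^v.$$
Since $\min(v,\sqrt v)$ is subadditive, we obtain $|u^c\prod(1-\zeta_iw)|\ge e^{(\sigma_0s-1)/6}$. Put $\varrho=|w|+1/\sigma_0$. For each fixed $d\ge0$, it follows that
$$|f|\le \varrho^{\,d}e^{\sigma_0|w|/20}\quad\Longrightarrow\quad\langle f\rangle=O(\sigma_0^{-d}).\tag{A.3}$$

Let $\zeta_i(u)=x_iu/(1-x_iu)=\zeta_iu/(1-\zeta_iw)$. Extracting coefficients gives
$$E\prod_i\binom{X_i}{l_i}=\Big\langle\prod_i\zeta_i(u)^{l_i}\Big\rangle.$$
If the $k$th factor on the left is replaced by the indicator of $X_k=t$, the $k$th factor on the right becomes $(x_ku)^t(1-x_ku)$.

*Part (a).* By (A.3), $z_i=\langle\zeta_i(u)\rangle\le C\zeta_i$. Also $z_i=\sum_{l\ge1}x_i^l\langle u^l\rangle$, where $\langle u^l\rangle=P(S=c-l)/P(S=c)$ is log-concave in $l$. If $\langle u\rangle<1$, then $z_i<\zeta_i$ for all $i$, which is impossible. So $\langle u\rangle\ge1$.

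By (A.3), $\langle u^l\rangle\ge1/2$ for $l\le\sigma_0/C$. Summing over $l\le\max(1,\sigma_0/C)$ and using $1+\zeta_i\le2\sigma_0$ gives $z_i\ge\zeta_i/C$. Hence $z_i\asymp\zeta_i$, $x_i\asymp p_i$, and $\sigma\asymp\sigma_0$.

Since $1+z_i=(1+\zeta_i)\langle(1-\zeta_iw)^{-1}\rangle$, we have
$$\frac{x_i}{p_i}=1-\frac{\zeta_i}{z_i}\Big\langle\frac w{1-\zeta_iw}\Big\rangle=1+O(1/\sigma).$$
Thus $\log(x_i/p_i)=O(1/\sigma)$. Next,
$$\nu_{\mathbf z}(\mathbf t)=\frac1{P(S=c)}\prod_iG_{z_i}(t_i)\,(x_i/p_i)^{t_i-z_i}e^{-B(z_i,\zeta_i)} .$$
Multiplying all the ratios $x_i/p_i$ by $e^{-C/\sigma}$ changes nothing, because $\sum(t_i-z_i)=0$. This proves the first assertion.

Finally, $\Psi=-\mathrm{KL}(\nu_{\mathbf z}\|\prod G_{z_i})$, which gives the lower bound on $\Psi$. For the upper bound, $e^\Psi$ is at most the probability that independent $G_{z_i}$ variables sum to $c$. That probability is at most $1/(1+\max z_i)$.

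*Part (b).* We keep the scaling with $\sum\zeta_i=c$. Put $\xi_i=x_iu/p_i-1$ and $\xi=u/\langle u\rangle-1$. Both are $O(\varrho)$. Also $1-z_i\xi_i=(1-\zeta_iw)(1+z_i)/(1+\zeta_i)$ is bounded away from zero, and
$$\zeta_i(u)-z_i=\frac{D_i\xi_i}{1-z_i\xi_i}=D_i\xi_i+O(D_iz_i\varrho^2).$$
The left side has average zero, so $\langle\xi_i\rangle=O(z_i/V)$. Since $\xi_i-\xi=\langle\xi_i\rangle u/\langle u\rangle$, we get
$$\zeta_i(u)-z_i=O(D_i\varrho),\qquad \zeta_i(u)-z_i=D_i\xi+O(D_iz_i\varrho^2).$$
As $\sum z_i^2\le V$, it follows that
$$\sum_i a_i(\zeta_i(u)-z_i)/D_i=O\big(|\mathbf a|_*(\varrho+\sigma\varrho^2)\big).$$
The moment formula gives
$$\operatorname{cov}(X_i,X_j)=D_i1_{i=j}+(1+1_{i=j})\big\langle(\zeta_i(u)-z_i)(\zeta_j(u)-z_j)\big\rangle ,$$
and (b) follows from (A.3).

*Part (c).* Put $\psi=(1+\xi_k)^t(1-z_k\xi_k)$, so that $\rho(t)=\langle\psi\rangle$. Either $t\le1$ or $t\le2\sqrt{\eta_0}\,\sigma$. Hence, for small $\eta_0$,
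$$\psi=1+(t-z_k)\xi_k+O(b\varrho^2e^{\sigma_0|w|/20}).$$
Averaging gives the estimate for $\rho$. Similarly,
$$\rho(t)\{E(X_j\mid X_k=t)-z_j\}=\langle(\zeta_j(u)-z_j)\psi\rangle=\pi_j(t-z_k)+O(D_jb/\sigma^3),$$
where $\pi_j=\langle(\zeta_j(u)-z_j)\xi_k\rangle=O(D_j/V)$. Dividing by $\rho(t)$ adds an error of the same order, because $|t-z_k|\le C\sigma$. ∎

**Lemma A.2.** There is an absolute $\theta\in(0,1/2)$ such that, for all $\boldsymbol\delta$ with $\sum\delta_i=0$ and all real $\mathbf a$, the Hessian of $\Psi$ at $\mathbf z$ satisfies
$$\Psi''(\boldsymbol\delta,\boldsymbol\delta)\le\theta\sum_i\frac{(\delta_i-a_i)^2}{D_i}+\frac{C|\mathbf a|_*^2}V .$$

*Proof.* We first find an absolute $\kappa\in(1,2)$ such that
$$\operatorname{var}\Big(\sum_i h_iX_i/D_i\Big)\le\kappa\sum_i h_i^2/D_i\quad\text{for all real }\mathbf h.\tag{A.4}$$
We may assume that $\sum h_i=0$. Indeed, subtracting a multiple of $(D_i)$ to achieve this leaves the left side unchanged and does not increase the right side.

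There are then two bounds of the form $\sum\kappa_ih_i^2/D_i$. Lemma A.1(b) gives one with $\kappa_i=1+C_1D_i/V$, where we take $C_1\ge1$. The covariance matrix has zero row sums and nonpositive off-diagonal entries, and this gives another with $\kappa_i=2\operatorname{var}(X_i)/D_i$. By (S2), the latter coefficients are at most 2.

Suppose that $D_i\ge V/(2C_1)$. Sum Lemma A.1(a) over the other coordinates, which determine $t_i$, and use (S3). This gives
$$P(X_i\ge l)\le C\frac{\sigma}{1+z_i}\,p_i^le^{-l/\sigma}\le Cp_i^le^{-l/\sigma}.$$
So $P(X_i\ge l)\le p_i^l/2$ for all $l\ge l_0$, where $l_0\le C\sigma$. Apply (S2) to the convex function $t^2-2\sum_{l\ge l_0}(l-l_0)1_{t\ge l}$. We get
$$D_i-\operatorname{var}(X_i)\ge p_i^{l_0}D_i\ge D_i/C,$$
since $\log(1/p_i)\le D_i^{-1/2}$.

Thus the first bound has $\kappa_i\le3/2$ when $D_i<V/(2C_1)$, and the second has $\kappa_i\le2-1/C$ otherwise. A convex combination, with a small absolute weight on the first bound, proves (A.4).

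By Legendre duality,
$$\Psi''(\boldsymbol\delta,\boldsymbol\delta)=\sum\frac{\delta_i^2}{D_i}-\sup_{\boldsymbol\lambda}\{2\boldsymbol\lambda\cdot\boldsymbol\delta-\operatorname{var}(\boldsymbol\lambda\cdot\mathbf X)\}.$$
Put $\mathbf h=\boldsymbol\delta-\mathbf a$ and $\lambda_i=(a_i+h_i/\kappa)/D_i$. Use (A.4) for the term of the variance that is quadratic in $\mathbf h$, and Lemma A.1(b) for the other terms. Then
$$\Psi''(\boldsymbol\delta,\boldsymbol\delta)\le\Big(1-\frac1\kappa\Big)\sum\frac{h_i^2}{D_i}+C\frac{|\mathbf a|_*^2+|\mathbf a|_*|\mathbf h|_*}V .$$
Since $|\mathbf h|_*^2\le2V\sum h_i^2/D_i$, any $\theta\in(1-1/\kappa,1/2)$ works. ∎

Fix $\eta_1>0$ so that $\theta_1=\theta(1+\eta_1)^2<1/2$. If $0\le\bar z\le(1+\eta_1)z$, then (A.1) gives
$$\theta\int_0^1\frac{(1-s)(y-\bar z)^2}{D(z+s(y-z))}\,ds\le\theta_1B(y,\bar z).\tag{A.5}$$

**Lemma A.3.** Let $\mathbf y\ge0$ have sum $c$, and put $\mathcal E=\sum B(y_i,z_i)-\mathrm{KL}(\nu_{\mathbf y}\|\nu_{\mathbf z})$.

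(a) $\mathcal E\le\theta\sum B(y_i,z_i)$.

(b) Fix $\gamma\in(0,1)$. Suppose that $0\le\bar z_i\le(1+\eta_1)z_i$ and $1+\bar z_i\ge\gamma(1+z_i)$ for all $i$. If $\Xi=|\bar{\mathbf z}-\mathbf z|_*^2/V\le\eta_2$, then
$$\mathcal E\le\tfrac12\sum B(y_i,\bar z_i)+C\,\Xi .$$
Here $\eta_2>0$ and $C$ depend only on $\gamma$.

*Proof.* Put $\boldsymbol\delta=\mathbf y-\mathbf z$ and $\mathbf z(s)=\mathbf z+s\boldsymbol\delta$. Then
$$\mathcal E=\Psi(\mathbf y)-\Psi(\mathbf z)-\nabla\Psi(\mathbf z)\cdot\boldsymbol\delta=\int_0^1(1-s)\Psi''_{\mathbf z(s)}(\boldsymbol\delta,\boldsymbol\delta)\,ds .$$
Lemma A.2 with $\mathbf a=0$ gives (a).

For (b), take $\mathbf a=\bar{\mathbf z}-\mathbf z$ and put $\mathcal B=\sum B(y_i,\bar z_i)$, which we may assume is finite. By (A.5),
$$\mathcal E\le\theta_1\mathcal B+C|\mathbf a|_*^2\int_0^1\frac{1-s}{V(\mathbf z(s))}\,ds .$$
Clearly $V(\mathbf z(s))\ge(1-s)^2V$.

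By (A.2), we also have $1+z_i(s)\ge\gamma'(1+z_i)$, where $\gamma'=\gamma e^{-\mathcal B-1}$. For each $i$, either $z_i\le2/\gamma'$ or $z_i(s)\ge\gamma'z_i/2$. Since $V=c+\sum z_i^2$, this yields $V(\mathbf z(s))\ge\gamma'^2V/4$.

Together, the two bounds show that the integral is at most $C(1+\mathcal B)/V$. Thus $\mathcal E\le(\theta_1+C\Xi)\mathcal B+C\Xi$, and we choose $\eta_2$ small. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $\mathbf Z$ maximize $\Phi$ for margins with $m$ rows and $k$ columns. Let $\mu_i$ and $\nu_j$ be the CG distributions with means $z_{i\cdot}$ and $z_{\cdot j}$. Put
$$D_{ij}=D(z_{ij}),\quad U_i=\sum_jD_{ij},\quad V_j=\sum_iD_{ij},\quad P_{ij}=\frac{D_{ij}}{U_i},\quad Q_{ij}=\frac{D_{ij}}{V_j}.$$

### B.1 The Maximizer

**Lemma B.1.**

(a) The function $\Phi$ is strictly concave, and $\mathbf Z>0$. For every feasible $\mathbf Y$ and every $j$,
$$\mathrm{KL}(\nu_{y_{\cdot j}}\|\nu_j)\le C\{F-\Phi(\mathbf Y)\}.$$

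(b) If $c_k$ is a smallest column sum, then $z_{ik}\le z_{ij}$ for all $i,j$. In particular, $P_{ik}\le1/k$.

(c) In that case, $\sum_{i,j}P_{ik}P_{ij}Q_{ij}\le C/k$.

*Proof.* (a) Write $\Phi$ as $\sum g(z_{ij})$ plus the sum of $\Psi$ over all lines. Since $g''=-1/D$ and $2\theta<1$, Lemma A.2 gives strict concavity.

The gradient of $\Psi$ along its simplex is the vector $(\epsilon_i)$ of Lemma A.1(a), which is bounded. In contrast, $g'(0)=\infty$. Hence $\mathbf Z>0$.

Let $x_{ij}$ and $x'_{ij}$ be the weights of $\mu_i$ and $\nu_j$, scaled as in Lemma A.1(a). Stationarity says that
$$x_{ij}x'_{ij}/p_{ij}=e^{-\alpha_i-\beta_j}\tag{B.1}$$
for some $\alpha_i,\beta_j$.

The logarithms of $\mu_i$, $\nu_j$, and $G_{z_{ij}}$ are affine functions, which we extend to real arguments. By (B.1), for every real $\mathbf Y$ with the given margins,
$$\sum_i\log\mu_i(y_{i\cdot})+\sum_j\log\nu_j(y_{\cdot j})-\sum_{i,j}\log G_{z_{ij}}(y_{ij})=-F.\tag{B.2}$$
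Indeed, the left side is constant, and it equals $-F$ at $\mathbf Z$. We also have
$$\log\nu_{\mathbf z}(\mathbf y)=-H(\mathbf y)-\mathrm{KL}(\nu_{\mathbf y}\|\nu_{\mathbf z}),\qquad\log G_z(y)=-g(y)-B(y,z).\tag{B.3}$$
So $F-\Phi(\mathbf Y)=\mathcal K-\sum B(y_{ij},z_{ij})$, where $\mathcal K$ is the sum of the divergences over all lines. By Lemma A.3(a), $\mathcal K\ge2(1-\theta)\sum B(y_{ij},z_{ij})$. Since $2(1-\theta)>1$, this proves (a).

(b) Consider a row with sum $r$ and weights $\mathbf x$. Its means satisfy
$$z_j=\frac{x_jh_{r-1}(\mathbf x,x_j)}{h_r(\mathbf x)},\qquad 1+z_j=\frac{h_r(\mathbf x,x_j)}{h_r(\mathbf x)}.$$
Thus $x_j/p_j=\varphi(x_j)$, where $\varphi(x)=h_r(\mathbf x,x)/h_{r-1}(\mathbf x,x)$. The derivative of $\log\varphi$ with respect to $\log x$ is the change in the mean of the extra coordinate when the total rises from $r-1$ to $r$. It is nonnegative by (S1). So within a row, $x_{ij}/p_{ij}$ is a nondecreasing function of $z_{ij}$.

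Fix $j$ and let $I=\{i:z_{ik}>z_{ij}\}$. By (B.1), after rescaling, the weights of $\nu_k$ are at most those of $\nu_j$ on $I$, and at least those of $\nu_j$ off $I$. By (S1), none of the following can increase $E\sum_{i\in I}X_i$: lowering weights on $I$, raising weights off $I$, or lowering the total. Hence $\sum_Iz_{ik}\le\sum_Iz_{ij}$, and $I$ is empty.

(c) Put $\ell_{ij}=\log(1/p_{ij})$. Then $D_{ij}=\mathcal D(\ell_{ij})$, where $\mathcal D(\ell)=\{2\sinh(\ell/2)\}^{-2}$ is decreasing and log-convex. By (B.1) and Lemma A.1(a),
$$0\le\alpha_i+\beta_j-\ell_{ij}\le C(U_i^{-1/2}+V_j^{-1/2})\le C\min(1,\ell_{ij}).$$
Therefore $D_{ij}\asymp\mathcal D(\alpha_i+\beta_j)$. With $\beta_*=\max\beta_j$, part (b) gives $D_{ik}\asymp\mathcal D(\alpha_i+\beta_*)$.

Put $R_{ij}=\mathcal D(\alpha_i+\beta_j)/\mathcal D(\alpha_i+\beta_*)$ and $L_i=\sum_jR_{ij}\ge k$. Then $P_{ik}P_{ij}\asymp R_{ij}/L_i^2$. By log-convexity, $R_{ij}$ is nonincreasing in $\alpha_i$.

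Among the rows with $2^sk\le L_i<2^{s+1}k$, the one with the smallest $\alpha_i$ therefore maximizes $R_{ij}$ for every $j$ at once. Over these rows, $\sum_j\max_iR_{ij}/L_i^2\le2/(2^sk)$. Summing over $s\ge0$ gives $\sum_j\max_iP_{ik}P_{ij}\le C/k$. Since $\sum_iQ_{ij}=1$, (c) follows. ∎

### B.2 Removing the Smallest Column

Now assume the hypotheses of Theorem 2. Define
$$\Lambda(\mathbf t)=e^{F(\mathbf r-\mathbf t,\mathbf c')-F(\mathbf r,\mathbf c)}/\nu_k(\mathbf t)$$
for $\mathbf t\le\mathbf r$, and put $\Lambda=0$ otherwise. We must show that $E\Lambda^2\le1+C/k$ when $\mathbf t\sim\nu_k$.

Let $\rho_i(t)=\mu_i(X_k=t)/G_{z_{ik}}(t)$. Given $X_k=t_i$, the other coordinates of $\mu_i$ have a CG distribution $\bar\mu_i$. Denote its means by $\bar z_{ij}$.

Let $\mathbf Y$ be optimal for the margins $\mathbf r-\mathbf t,\mathbf c'$. Evaluating (B.2) at $(\mathbf Y,\mathbf t)$ and using (B.3) gives
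$$\log\Lambda=\sum_i\{\log\rho_i(t_i)-K_i\}+\sum_{j<k}\mathcal E_j.\tag{B.4}$$
Here $K_i=\mathrm{KL}(\nu_{y_{i\cdot}}\|\bar\mu_i)$, and $\mathcal E_j$ is the quantity $\mathcal E$ of Lemma A.3 for column $j$. Lemma A.3(a), applied to $\bar\mu_i$, gives
$$K_i\ge\tfrac12\sum_{j<k}B(y_{ij},\bar z_{ij}).\tag{B.5}$$
This also holds, trivially, when $t_i=r_i$.

Put $b_i=b(t_i,z_{ik})$ and $\tau_i=1+t_i/(1+z_{ik})$. Call $t_i$ *regular* if $b_i\le\eta U_i$, where $\eta\le\eta_0$ is a small absolute constant. The regular values form an initial segment, possibly empty.

Suppose that $t_i$ is regular. Then $t_i\le1+\sqrt{\eta U_i}$ and $z_{ik}\le\sqrt{\eta U_i}$. Since $b_i\le(t_i+z_{ik})^2$, Lemma A.1(c) gives
$$|\bar z_{ij}-z_{ij}|\le CP_{ij}(t_i+z_{ik})\le C+C\sqrt\eta\,z_{ij},\tag{B.6}$$
with $C$ independent of $\eta$. By (S1), $\bar z_{ij}$ is largest at $t_i=0$, so
$$\bar z_{ij}-z_{ij}\le CP_{ij}z_{ik}\le C\sqrt\eta\,z_{ij}.$$
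For small $\eta$ we thus have $\bar z_{ij}\le(1+\eta_1)z_{ij}$ and $1+\bar z_{ij}\ge\gamma(1+z_{ij})$, with $\gamma>0$ absolute.

**Lemma B.2.** We have $\Lambda\le W$ and $\prod_i\rho_i(t_i)\le W$, where
$$W=\prod_iW_i,\qquad W_i=1+C(t_i+z_{ik})^2\tau_i/U_i .$$

*Proof.* We may assume that $\mathbf t\le\mathbf r$. Fix a row and drop its index. Define
$$f(t)=\log\rho(t)+\sup_{\mathbf y}\Big\{\theta\sum_{j<k}B(y_j,z_j)-\mathrm{KL}(\nu_{\mathbf y}\|\bar\mu)\Big\},$$
where $\mathbf y\ge0$ has sum $r-t$. Taking $\mathbf y=\bar{\mathbf z}$ shows that $f\ge\log\rho$. By (B.4) and Lemma A.3(a), it suffices to bound $e^{f(t)}$ by the factor $W_i$ for this row.

*Regular $t$.* In view of (B.5), consider $\theta B(y_j,z_j)-\frac12B(y_j,\bar z_j)$. If this is positive, then (A.1) and (A.5) give $(y_j-\bar z_j)^2\le2\theta_1(y_j-z_j)^2$. Hence $|y_j-z_j|\le C|\bar z_j-z_j|$.

By (B.6), this is at most $C+z_j/2$ when $\eta$ is small. So $1+y_j\ge(1+z_j)/C$, and (A.1) gives $B(y_j,z_j)\le C(\bar z_j-z_j)^2/D_j$.

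Summing over $j$ with (B.6), and using Lemma A.1(c) for $\rho$, we obtain $f(t)\le C(t+z_k)^2/U$. The right side is bounded for regular $t$, so the claim follows.

*Irregular $t$.* By (B.3), $\log\rho(t)-\mathrm{KL}(\nu_{\mathbf y}\|\bar\mu)=H(\mathbf y)+\log\mu(\mathbf y,t)-\log G_{z_k}(t)$. Write $B_j=B(y_j,z_j)$. By Lemma A.1(a), this expression is at most
$$\log(C\sqrt U)+\Psi(\mathbf y)-\sum_{j<k}\{B_j+\epsilon_j(y_j-z_j)\}+\epsilon_kz_k,$$
and $\epsilon_kz_k\le C$. Since $k\ge3$, Lemma A.1(a), (A.2), and Lemma B.1(b) give
$$\Psi(\mathbf y)\le-\tfrac12\sum_{j=1,2}\log(1+y_j)\le\tfrac12(B_1+B_2)+1-\log(1+z_k).$$
By (A.2) again,
$$\sum_{j<k}\big\{-\epsilon_j(y_j-z_j)-(\tfrac12-\theta)B_j\big\}\le C\sum_j\epsilon_j^2D_j\le C.$$
Thus $e^{f(t)}\le C\sqrt U/(1+z_k)$. Irregularity implies $\eta U<(t+z_k)^2\le(1+z_k)^2\tau^2$. Therefore $e^{f(t)}\le C\tau\le C(t+z_k)^2\tau/U$. ∎

Let $\mathcal R$ be the event that every $t_i$ is regular. On $\mathcal R$, put
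$$\Xi=\sum_{j<k}|\bar z_{\cdot j}-z_{\cdot j}|_*^2/V_j .$$
If $\Xi\le\eta_2$, then (B.4), (B.5), and Lemma A.3(b) give $\Lambda\le e^{C\Xi}\prod\rho_i(t_i)$. In all other cases we use $\Lambda\le W$.

Let $\hat\rho_i$ equal $\rho_i$ at regular values and 0 elsewhere. An irregular $t_i$ has $b_i^2/U_i^2>\eta^2$, so in every case
$$\Lambda^2\le\prod_i\hat\rho_i(t_i)^2+CW^2\,\Xi\,1_{\mathcal R}+CW^2\sum_i\frac{b_i^2}{U_i^2}.\tag{B.7}$$

### B.3 Averaging Over the Column

We bound the expectations of the three terms in (B.7), starting with the last. By (S2) and the moments of the geometric distribution, for each fixed integer $d\ge0$,
$$E\,t_i\tau_i^d\le Cz_{ik},\qquad E(t_i+z_{ik})^2\tau_i^d\le CD_{ik},\qquad E\,b_i^2\tau_i^d\le CD_{ik}^2.\tag{B.8}$$
The same bounds hold when $t_i\sim G_{z_{ik}}$.

Since $W_i\le C\tau_i^3$, it follows that $EW_i^4\le1+CP_{ik}$. Also $\sum_iP_{ik}\le m/k\le1$. Each $W_i$ is increasing in $t_i$, so (S1) gives $EW^4\le C$. For nondecreasing $\phi,\phi'\ge0$ and $i\ne i'$, it also gives
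$$E\,\phi(t_i)W^2\le C\,E\,\phi(t_i)\tau_i^6,\qquad E\,\phi(t_i)\phi'(t_{i'})W^2\le C\,E[\phi(t_i)\tau_i^6]\,E[\phi'(t_{i'})\tau_{i'}^6].\tag{B.9}$$

*The third term.* By (B.8) and (B.9), its expectation is at most $C\sum_iP_{ik}^2\le C/k$.

*The second term.* We claim that, for real $a_i$,
$$E\Big[W^2\Big\{\sum_ia_i(t_i-z_{ik})\Big\}^2\Big]\le Cs^2,\qquad s^2=\sum_i a_i^2D_{ik}.\tag{B.10}$$
Splitting the sum by sign, we may assume that all $a_i\ge0$.

Let $S_1$ be the part of the sum with $a_i\le s$. These indices satisfy $a_i(1+z_{ik})\le2s$, so (S1)–(S3) give $Ee^{\pm S_1/(4s)}\le C$. Hence $EW^2S_1^2\le(EW^4\,ES_1^4)^{1/2}\le Cs^2$.

The indices with $a_i>s$ satisfy $\sum a_iz_{ik}\le s$. Their part of the sum is therefore at most $s+\sum a_it_i$ in absolute value. Expanding the square and using (B.8) and (B.9) completes the proof of (B.10).

On $\mathcal R$, Lemma A.1(c), (B.6), and the Cauchy–Schwarz inequality give
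$$|\bar z_{\cdot j}-z_{\cdot j}|_*^2\le C\Big\{\sum_i\pi_{ij}(t_i-z_{ik})\Big\}^2+C\sum_iP_{ij}^2\Big\{\frac{mb_i^2}{U_i}+(t_i+z_{ik})^2\Big\},$$
with $|\pi_{ij}|\le CP_{ij}$. Apply (B.8)–(B.10) and $mP_{ik}\le1$. Then Lemma B.1(c) gives
$$E\,W^2\Xi1_{\mathcal R}\le C\sum_{j<k}\sum_i\frac{P_{ij}^2D_{ik}}{V_j}=C\sum_{j<k}\sum_iP_{ik}P_{ij}Q_{ij}\le\frac Ck .$$

*The first term.* It vanishes if some row has no regular value. Otherwise each $\hat\rho_i$ is unimodal, because $\rho_i$ is log-concave. By Lemma A.1(c), $\hat\rho_i(0)\ge1/2$ and $|\hat\rho_i-1|\le C\min(1,b_i/U_i)$ everywhere.

Write $\hat\rho_i=(1+\chi_i)(1-\chi_i')$, where $1+\chi_i(t)=\max_{s\le t}\hat\rho_i(s)$. Both $\chi_i$ and $\chi_i'$ are nondecreasing, and both are $O(\min(1,b_i/U_i))$. The Cauchy–Schwarz inequality, (S1), and (B.8) give
$$E\prod_i\hat\rho_i^2\le\prod_i\{E(1+\chi_i)^4\,E(1-\chi_i')^4\}^{1/2}\le\exp\sum_i\{2E(\hat\rho_i-1)+CP_{ik}^2\}.$$

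Under $G_{z_{ik}}$, the mean of $\hat\rho_i$ is at most that of $\rho_i$, which is 1. Therefore
$$E(\hat\rho_i-1)\le\frac C{U_i}\sum_tb(t,z_{ik})\,\big|P(t_i=t)-G_{z_{ik}}(t)\big| .$$
Where $b\le\eta_0V_k$, Lemma A.1(c) for column $k$ bounds the absolute difference by $CbG_{z_{ik}}(t)/V_k$. Elsewhere $b\le b^2/(\eta_0V_k)$.

By (B.8), we conclude that $E(\hat\rho_i-1)\le CD_{ik}^2/(U_iV_k)=CP_{ik}Q_{ik}$. Finally, $\sum_i(P_{ik}Q_{ik}+P_{ik}^2)\le2/k$. So the first term has expectation at most $1+C/k$, and Theorem 2 follows. ∎

## APPENDIX C: PROOF OF THEOREM 3

We give the rows and the columns separate copies of each cell, and then identify the copies one cell at a time. This is the scheme of Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2019) for real stable polynomials; see also Gurvits (2011) for the permanent. In place of stability we use the following inequality for integer flows. Its proof moves a single discrepancy along edges, as Chen and Gu (2023) do for zero–one edge variables.

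Take a finite directed graph without loops, with a positive log-concave function $f_v$ on $\mathbb Z$ at each vertex. With no edges, put $\mathcal Z(\mathbf d)=\prod_vf_v(d_v)$. Adding an edge from $v$ to $y$ replaces $\mathcal Z(\mathbf d)$ by $\sum_{t=0}^L\mathcal Z(\mathbf d+t(e_y-e_v))$, where the $e_v$ are unit vectors. Introduce an extra symbol $0$, with $e_0=0$.

**Lemma C.1.** Let each of $u,v,s$ be a vertex or 0. The ratio $\mathcal Z(\mathbf d+e_u-e_s)/\mathcal Z(\mathbf d)$ does not increase when $e_v-e_s$ is added to $\mathbf d$.

*Proof.* The assertion is symmetric in $u$ and $v$, and it is trivial if either equals $s$. We use induction on the number of edges.

Suppose that $v\ne0,s$ is joined to a vertex $y$. Let $\mathcal Z'$ refer to the graph without this edge, and let $R,R'$ be the ratios in the lemma for $\mathcal Z,\mathcal Z'$. Put $\mathbf d_t=\mathbf d+t(e_y-e_v)$. Whichever way the edge points, $\mathcal Z(\mathbf d)=\sum_{t\in J}\mathcal Z'(\mathbf d_t)$ for an integer interval $J$.

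Let $X$ and $X'$ take values $t\in J$ with probabilities proportional to $\mathcal Z'(\mathbf d_t)$ and $\mathcal Z'(\mathbf d_t+e_v-e_s)$, respectively. Then
$$R(\mathbf d)=E\,R'(\mathbf d_X),\qquad R(\mathbf d+e_v-e_s)=E\,R'(\mathbf d_{X'}+e_v-e_s).$$
The induction hypothesis for the triple $(s,y,v)$ shows that $\mathcal Z'(\mathbf d_t+e_v-e_s)/\mathcal Z'(\mathbf d_t)$ is nondecreasing in $t$. For the triple $(s,v,y)$, it shows that $\mathcal Z'(\mathbf d_t+e_y-e_s)/\mathcal Z'(\mathbf d_t)$ is nonincreasing in $t$.

Since $\mathbf d_{t+1}+e_v=\mathbf d_t+e_y$, we have $X'-1\le X\le X'$ in the likelihood ratio order. The quantile coupling thus has $X'-X\in\{0,1\}$. Under this coupling, $\mathbf d_{X'}+e_v-e_s$ equals either $\mathbf d_X+e_v-e_s$ or $\mathbf d_X+e_y-e_s$. By induction, $R'$ at either point is at most $R'(\mathbf d_X)$. This settles the case in which $u$ or $v$ has an edge.

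Otherwise each of $u,v$ is 0 or an isolated vertex, and the corresponding functions $f_u,f_v$ factor out. If $s=0$, the assertion is an equality or follows from log-concavity of $f_u$. If $s\ne0$, it reduces to $\mathcal Z(\mathbf d)\mathcal Z(\mathbf d-2e_s)\le\mathcal Z(\mathbf d-e_s)^2$. This is the assertion for the triple $(s,s,0)$, which has already been covered. ∎

**Lemma C.2.** Let $i\neq j$ be vertices, put $\mathcal A(s,t)=\mathcal Z(\mathbf d-se_i+te_j)$ for $0\le s,t\le L$, and let $0<z<L$. Then
$$\sum_t\mathcal A(t,t)\ge e^{-g(z)}\inf_{x,y>0}\sum_{s,t}\mathcal A(s,t)x^{s-z}y^{t-z}.$$

*Proof.* Apply Lemma C.1 to the symbols $0,i,j$. It shows that $\mathcal A(s+1,t)/\mathcal A(s,t)$ is nondecreasing in $t$. It also shows that both $\mathcal A(s+1,t)/\mathcal A(s,t)$ and $\mathcal A(s,t+1)/\mathcal A(s,t)$ are nonincreasing along $(s,t)\mapsto(s+1,t+1)$.

Define $a(0)=1$, $a(t+1)/a(t)=\mathcal A(t+1,t)/\mathcal A(t,t)$, and $a'(t)=\mathcal A(t,t)/a(t)$. The first property gives $\mathcal A(s,t)\le a(s)a'(t)$, by telescoping from the diagonal. The second shows that $a$ and $a'$ are log-concave.

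For a positive sequence $a$, put $\phi(a)=\log\inf_x\sum_ta(t)x^{t-z}$. At the minimizing $x$, the distribution $\pi[a]\propto a(t)x^t$ has mean $z$. For $0\le\lambda\le1$, the ratio of $\pi[a(a')^\lambda]$ to $\pi[(a')^\lambda]$ is log-concave. Since $\log a'$ is concave, (S2) gives
$$\frac d{d\lambda}\phi(a(a')^\lambda)=E_{\pi[a(a')^\lambda]}\log a'\ \ge\ E_{\pi[(a')^\lambda]}\log a'=\frac d{d\lambda}\phi((a')^\lambda).$$
Integrating, we get $\phi(aa')\ge\phi(a)+\phi(a')-\phi(1)$. Here $\phi(1)$ is the largest entropy on $\{0,\dots,L\}$ with mean $z$, so $\phi(1)\le g(z)$. Finally, $\sum_t\mathcal A(t,t)\ge e^{\phi(aa')}$. ∎

*Proof of Theorem 3.* Let column 1 have the largest sum. Take $L>M$, and put $f(l)=\varepsilon^{|l|}$ with $0<\varepsilon<1$. Let $\mathbf Z$ maximize $\Phi$. For a set $\Gamma$ of cells, define
$$\mathcal C_\Gamma=\inf_{\mathbf x,\mathbf y>0}\ \sum_{\mathbf S,\mathbf T}\ \prod_if\Big(r_i-\sum_jS_{ij}\Big)\prod_{j\ge2}f\Big(\sum_iT_{ij}-c_j\Big)\prod_{e\notin\Gamma}x_e^{S_e-z_e}y_e^{T_e-z_e}.$$
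The sum runs over pairs of matrices with entries in $\{0,\dots,L\}$ that agree on $\Gamma$.

Fix a cell $e=(i,j)\notin\Gamma$, and fix the weights of the other cells outside $\Gamma$. Summing over those cells convolves the vertex functions with log-concave sequences, which keeps them positive and log-concave. The total weight of the terms with $S_e=s$ and $T_e=t$, omitting the factor for $e$, therefore has the form $\mathcal A(s,t)$ for the bipartite graph with edge set $\Gamma$. Lemma C.2 gives
$$\mathcal C_{\Gamma\cup\{e\}}\ge e^{-g(z_e)}\mathcal C_\Gamma .$$

When $\Gamma$ contains every cell, $\mathcal C_\Gamma\to|\Sigma_{\mathbf{rc}}|$ as $\varepsilon\to0$, because the constraint on column 1 is implied by the others. When $\Gamma$ is empty, the sum factors over the lines. Each row contributes at least $e^{H(z_{i\cdot})}$, and each column $j\ge2$ contributes at least $e^{H(z_{\cdot j})}$. The contribution of column 1 tends to $\prod_ie^{g(z_{i1})}$ as $L\to\infty$.

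Let $\varepsilon\to0$ and then $L\to\infty$. With Lemma A.1(a), we obtain
$$\log|\Sigma_{\mathbf{rc}}|\ge F-\Psi(z_{\cdot1})\ge F+\log(1+\max_iz_{i1})\ge F+\log\frac M{mn}.\qquad∎$$
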